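# Ensemble++ with Learned Features Needs $\tilde\Theta(\sqrt T)$ Members

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble++ approximates Thompson Sampling by random linear combinations of $M$ incrementally trained heads. With fixed $d$-dimensional features, $O(d\log T)$ heads track the posterior covariance for $T$ rounds. We show that this guarantee does not extend to the neural version of the algorithm, and we find the correct size. For learned features with a stop-gradient, a replay buffer of capacity $N$ and $K$ actions per round, the worst-case ensemble size for covariance tracking is
$$\tilde\Theta\Big(d+\sqrt{N\min\{d,\log K\}}\Big).$$
The square-root term also governs regret. With a full buffer and fewer heads, Ensemble++ can suffer linear regret even though the features are bounded, realizable and trained by gradient descent. Exact last-layer Thompson Sampling has regret $O(\sqrt T\log T)$ on the same instance. The matching upper bound holds for every backbone and every training rule that respects the stop-gradient.

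## 1 Introduction

An agent that learns from its own decisions needs an estimate of its uncertainty. Thompson Sampling (TS) takes this estimate from a posterior. For large models the posterior is out of reach, and an ensemble often takes its place. The number of members then determines the cost of exploration.

**From fixed to learned features.** Li et al. (2025) introduced *Ensemble++*. It attaches one random perturbation vector to each observation, fits $M$ linear heads to these vectors, and acts on a random linear combination of the heads. For linear bandits they prove that $M=O(d\log T)$ suffices to track the posterior covariance. Their neural version places the heads on a learned backbone, shields the backbone from the perturbations with a stop-gradient, and trains from a FIFO buffer. They offer the linear result as the foundation for this version and leave its theory open.

**What changes.** The linear proof uses the fact that the feature of an observation is determined before its perturbation is drawn. A learned backbone revises the features of old observations. These revisions depend on later actions, which depend on the old perturbations. The backbone can therefore overfit the perturbations without receiving any gradient from them. We determine how quickly this can happen.

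### 1.1 Key Contributions

Write $\kappa=\min\{d,\log_2K\}$, where $d$ is the width of the last layer.

- *Polynomial Lower Bound*: Covariance tracking requires $M=\Omega(d+\sqrt{\kappa N})$. With a full buffer, $d=6$ and $K=4$, an ensemble smaller than $c\sqrt T/\log^{3/2}T$ can incur linear regret.
- *Matching Upper Bound*: With Gaussian distributions, $M=O(d+\log T+\sqrt{\kappa N\log T})$ suffices for every stop-gradient learner. We make no assumption on the size or smoothness of the backbone, or on how far it moves.
- *Role of the Architecture*: Without the stop-gradient the worst-case requirement is linear in $N$, so the stop-gradient gives a quadratic saving. The FIFO buffer replaces the horizon by the buffer capacity.

Section 2 reviews related work, Section 3 specifies the algorithm, and Section 4 states the results. The appendices contain the full proofs.

## 2 Background and Related Work

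### 2.1 Problem Setting

In round $t\le T$ the agent sees a decision set $\mathcal X_t$ with at most $K\in[2,\infty]$ actions. It selects $X_t\in\mathcal X_t$ and receives $Y_t=f^*(X_t)+\epsilon_t$, where $|f^*|\le1$. The history is $\mathcal H_t=(\mathcal X_1,X_1,Y_1,\dots,\mathcal X_t)$, and
$$\mathrm{Reg}(T)=\sum_{t\le T}\Big[\max_{x\in\mathcal X_t}f^*(x)-f^*(X_t)\Big].$$
The environment may react to the agent's actions but cannot read its internal randomness. Maxima are assumed to be attained, with a fixed measurable tie-breaking rule. We write $c,C$ for positive absolute constants, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_q$ for the $L^q$ norm.

### 2.2 Ensemble Sizes and Adaptive Sketching

**Ensemble sampling.** For fixed features, Janz et al. (2024) showed that $O(d\log T)$ members give $\sqrt T$ regret. Janz et al. (2026) reached the TS rate at this size and showed that $d/2$ members can fail. Hwang and Oh (2026) reduced the size to $O(d\log d+d\log\log T)$ by refreshing the ensemble. Sun et al. (2025) treat networks in the neural tangent regime, where the features barely move.

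**Adaptive queries to sketches.** The perturbations form a linear sketch of dimension $M$, and such sketches are vulnerable to adaptive queries (Hardt and Woodruff, 2013). For scalar norm queries, the critical number of queries is $\tilde\Theta(M^2)$. Defenses use privacy or subsampling (Hassidim et al., 2020; Blanc, 2023), and quadratic attacks are due to Ahmadian et al. (2025) and Cohen and Stemmer (2026). Our exponent $1/2$ is the bandit counterpart of this barrier. Our construction also borrows the idea of shrinking a sketch by adding fresh coordinates with suitable signs (Ben-Eliezer et al., 2020).

## 3 Ensemble++ with Learned Features

The agent draws a prior matrix $\mathbf P\in\mathbb R^{d\times M}$ with independent rows $p_j\sim\mathcal N(0,I_M/M)$. Observation $s$ receives an independent perturbation $z_s\sim P_{\mathbf z}$, which is never redrawn. The buffer $D_t$ holds the last $\min\{N,t-1\}$ rounds, where $N\le T$.

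**Heads.** Let $h_t:\mathcal X\to\mathbb R^d$ be the feature map in round $t$. The symmetrized squared loss of Li et al. (2025, Appendix B) separates into a base loss and an ensemble loss. With the ridge weights normalized to one, these are
$$\sum_{s\in D_t}\big(Y_s-\langle h_t(X_s),\mu\rangle\big)^2+\|\mu\|^2,\qquad \sum_{s\in D_t}\big\|z_s-A^\top h_t(X_s)\big\|^2+\|A-\mathbf P\|_F^2.$$
As in their linear analysis, we take the heads to be the exact minimizers:
$$\Sigma_t^{-1}=I+\sum_{s\in D_t}h_t(X_s)h_t(X_s)^\top,\quad \mu_t=\Sigma_t\sum_{s\in D_t}h_t(X_s)Y_s,\quad A_t=\Sigma_t\Big(\mathbf P+\sum_{s\in D_t}h_t(X_s)z_s^\top\Big).\tag{1}$$

**Action selection.** The agent draws a fresh reference vector $\zeta_t\sim P_\zeta$ and plays
$$X_t=\arg\max_{x\in\mathcal X_t}\langle h_t(x),\ \mu_t+\beta_tA_t\zeta_t\rangle.$$
The inflation $\beta_t>0$ may depend on the history and the features. For fixed features and $N=T$, this is Linear Ensemble++. Replacing $A_t\zeta_t$ by a fresh $\mathcal N(0,\Sigma_t)$ vector gives *last-layer TS* (Riquelme et al., 2018), which is our benchmark.

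**Feature learning.** Under the stop-gradient, the backbone is trained on the base loss alone. We allow any rule with the same access to information.

**Definition 3.1.** A *stop-gradient learner* computes $h_t$ from $\mathcal H_t$ and a seed independent of $\mathbf P,(z_s),(\zeta_s)$. An *instance* is an environment together with such a learner. *Tracking* holds in round $t$ if
$$\tfrac12\Sigma_t\preceq A_tA_t^\top\preceq\tfrac32\Sigma_t.$$

## 4 Theoretical Analysis

Our upper bounds concern *Gaussian Ensemble++*, for which $P_{\mathbf z}=\mathcal N(0,I_M/M)$ and $P_\zeta=\mathcal N(0,I_M)$. The lower bounds cover a wider class.

**Assumption 4.1.** $P_{\mathbf z}$ is $\mathcal N(0,I_M/M)$ or uniform on $\mathbb S^{M-1}$. The reference vector is almost surely nonzero, $\mathbb Ee^{\|\zeta\|^2/(4M)}\le2$, and its direction $u=\zeta/\|\zeta\|$ satisfies $\mathbb Euu^\top=I/M$.

Define
$$\alpha=\sqrt M\inf_{\|v\|=1}\mathbb E|\langle v,u\rangle|\ \in[M^{-1/2},1].$$
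All five reference distributions of Li et al. satisfy the assumption. The Gaussian, Sphere and Cube distributions are those for which they state the TS rate. These three have $\alpha\ge1/\sqrt3$, by the following consequence of Hölder's inequality:
$$\mathbb EV^2=1/M,\quad \mathbb EV^4\le3/M^2\quad\Longrightarrow\quad\mathbb E|V|\ge1/\sqrt{3M}.\tag{2}$$

### 4.1 Key Result: Covariance Tracking under Feature Learning

**Theorem 4.2 (Ensemble size for tracking).**

(a) Let $d\ge6$, $K\ge4$, and let Assumption 4.1 hold. If $M\le c\,(d+\alpha^2\sqrt{\kappa N})$, there is an instance on which, with probability at least $3/4$, tracking fails in some round.

(b) Let $\delta\in(0,1)$ and $\ell=\log(eT/\delta)$. If
$$M\ge C\big(d+\ell+\sqrt{\kappa N\ell}\big),\tag{3}$$
then on every instance Gaussian Ensemble++ tracks in all rounds $t\le T$ with probability at least $1-\delta$.

**Significance.** With a full buffer, learning the features changes the dependence on the horizon from $\log T$ to $\sqrt T$. The number of actions also matters, which it does not in the fixed-feature bound. The number of backbone parameters does not enter (3).

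**Proof sketch.** For (a), a choice among $2^{k+1}$ actions reveals $k+1$ signs of inner products with the same $\zeta_t$. Correlating these signs gives a noisy descent direction for the ensemble's standard deviation at one target action. The learner follows this direction by changing the features of old observations. Halving the standard deviation takes about $M^2/k$ rounds.

For (b), let $G$ be the standard Gaussian matrix of buffered perturbations. After a smooth truncation, the gradient in $G$ of the log-likelihood of the interaction is a matrix martingale. Its operator norm is $\tilde O(\sqrt{\kappa N/M})$. A Langevin coupling places $G$ within this distance of a Gaussian matrix that is independent of the interaction. Tracking follows once the distance is small compared with $\sqrt M$. See Appendices A and B.

**Remark 4.3 (No stop-gradient).** Suppose the learner may read the perturbations and the prior. For Gaussian perturbations, $M\ge C(d+N+\ell)$ still suffices (Appendix B.2). Conversely, let $M<N$ and let the first $M$ actions be distinct. Their perturbations almost surely span $\mathbb R^M$, so $p_1+\sum_{s\le M}\gamma_sz_s=0$ for some $\gamma$. Setting $h_{M+1}(X_s)=\gamma_se_1$ gives $A_{M+1}^\top e_1=0$, and tracking fails.

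### 4.2 Regret Bounds

A poor feature learner can defeat exact TS as well. To isolate the effect of the ensemble, we consider instances with the two properties on which the linear analysis rests. Let $\nu_t(x)=\|h_t(x)\|_{\Sigma_t}$.

**Definition 4.4.** An instance is *$(b,\Gamma)$-regular* if the following hold under every policy:

- With probability at least $1-1/T$, $|f^*(x)-\langle h_t(x),\mu_t\rangle|\le b\,\nu_t(x)$ for all $t\le T$ and $x\in\mathcal X_t$.
- $\mathbb E\sum_{t\le T}\nu_t(X_t)^2\le\Gamma$.

Standard linear bandits are regular with $b^2,\Gamma=O(d\log T)$ (Abbasi-Yadkori et al., 2011).

**Theorem 4.5 (Ensemble size for regret).** Let $N=T\ge2$.

(a) Let $d\ge6$, $K\ge4$, and let Assumption 4.1 hold. Suppose that
$$\frac{M^2}{\min\{\kappa,M\}}\le\frac{c\,\alpha^4\,T}{\log^3T}.\tag{4}$$
Then there is a $(1,4\log(eT))$-regular instance on which, for every inflation schedule with $0<\beta_t\le c\sqrt T/\log T$,
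$$\mathbb P\big(\mathrm{Reg}(T)\ge T/16000\big)\ge3/4.$$
On this instance, last-layer TS with $\beta_t=1$ has expected regret $O(\sqrt T\log T)$. In addition:

- The decision sets are fixed in advance, and the rewards are noiseless.
- $\|h_t\|\le1$, and $f^*=\langle h_t,\theta_t\rangle$ on all actions offered so far, for some $\|\theta_t\|\le1$.
- The learner takes one gradient step per round on the base loss of a smooth backbone, with weight decay.

(b) Suppose (3) holds with $\delta=1/T$. On every $(b,\Gamma)$-regular instance, Gaussian Ensemble++ with $\beta_t=b$ satisfies
$$\mathbb E\,\mathrm{Reg}(T)\le Cb\sqrt{(\kappa+\log T)\,\Gamma\,T}+C.$$

For $6\le d\le\sqrt T$, $K\ge4$ and large $T$, the two parts locate a transition for Gaussian Ensemble++. Its worst-case regret over regular instances is linear when $M\le c\sqrt{\kappa T}/\log^{3/2}T$. It obeys the usual TS bound when $M\ge C\sqrt{\kappa T\log T}$.

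**Other reference distributions.** The Sphere and Cube distributions have the same lower bound as the Gaussian. For the Coordinate and Sparse distributions, $\alpha\ge M^{-1/2}$ gives linear regret whenever $M^4\le cT/\log^3T$. So none of the five permits a polylogarithmic ensemble.

### 4.3 Comparative Analysis

| Features | Property | Sufficient $M$ | Necessary $M$ | Source |
|---|---|---|---|---|
| Fixed | Tracking | $d\log T$ | $d$ (rank) | Li et al. (2025) |
| Fixed | Regret | $d\log T$ | $d$ | Janz et al. (2026) |
| Fixed, with refreshes | Regret | $d\log d+d\log\log T$ | – | Hwang and Oh (2026) |
| **Learned, stop-gradient** | Tracking | $d+\log T+\sqrt{\kappa N\log T}$ | $d+\sqrt{\kappa N}$ | Theorem 4.2 |
| **Learned, stop-gradient**, $d\le\sqrt T$ | Regret | $\sqrt{\kappa T\log T}$ | $\sqrt{\kappa T}/\log^{3/2}T$ | Theorem 4.5 |
| **Learned, unrestricted** | Tracking | $d+N+\log T$ | $d+N$ | Remark 4.3 |

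*Table 1: Ensemble sizes, up to constants.*

- **vs. fixed-feature analyses:** These reduce the ensemble toward the barrier $M\approx d$. Feature learning creates a different barrier, polynomial in $T$, even when $d$ and $K$ are constants.
- **vs. attacks on sketches:** Those attacks submit vectors and receive norm estimates or threshold answers. Our learner sees only the chosen actions and pays for each new coordinate with rounds of interaction. It gains the factor $\sqrt\kappa$, and it collapses the variance far enough to defeat inflation.
- **vs. defenses for sketches:** Theorem 4.2(b) needs no privacy mechanism and no resampling. The usual information argument (Russo and Zou, 2016) would charge about $d^2/M$ nats per Gaussian sample, which suggests $M\approx d\sqrt T$. Working in operator norm gives the optimal $\sqrt{dT}$, up to a logarithm.

## 5 Concluding Remarks

The logarithmic ensemble size of Ensemble++ depends on the features being fixed. Over all stop-gradient learners, the size must grow like $\sqrt{\kappa N}$, and this growth suffices up to logarithms.

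The backbone in our lower bound is purpose-built and has up to $KT$ trainable weights. The result rules out a general guarantee for the architecture. It does not show that a standard MLP or transformer fails in this way. The upper bound assumes Gaussian distributions and exactly fitted heads.

**Future directions.** It remains to close the logarithmic gaps and to identify training rules that change the features substantially while admitting small ensembles.

## A Technical Details for the Lower Bounds

### A.1 The Instance

For an integer $J\ge1$ to be chosen later, set
$$k=\min\{d-5,\ \lfloor\log_2K\rfloor-1,\ M\},\qquad R=\lceil(80/\alpha)^2\rceil,\qquad L=\Big\lceil\Big(\frac{440JM}{\alpha k}\Big)^2\Big\rceil.$$
Then $1\le k\le M$ and $k\ge\min\{\kappa,M\}/6$.

**Environment.** There are four phases.

1. There are $JLk$ *markers*, each with reward $0$. Each is offered alone for $R$ rounds.
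2. A *start* action with reward $1/4$ is offered alone for one round.
3. There are $JLk$ *probe rounds*. Round $t$ offers $2^{k+1}$ new actions $x_{t,\sigma}$, indexed by $\sigma=(\sigma_0,\dots,\sigma_k)\in\{\pm1\}^{k+1}$. All have reward $1/4$.
4. An action $x_-$ with reward $\Delta=1/8000$ is offered alone while $t\le T/2$. After that it is offered together with $x_+$, which has reward $2\Delta$.

Phase 3 ends in round
$$T_0=JLk(R+1)+1\le\frac{CJ^3M^2}{\alpha^4k}.\tag{5}$$
It is divided into $J$ *stages*, each consisting of $L$ *epochs* of $k$ rounds. Each epoch has its own $k$ markers. In every round considered below, nothing has yet left the buffer.

**Features.** Call the start action and the probe actions *recorded*. For a small $\varepsilon>0$, let
$$h_t(x)=H_t(x)+\mathbf 1\{x\text{ recorded}\}\cdot\tfrac12\big(e_4+(1+\varepsilon w_{t,x})e_5\big).\tag{6}$$
The weight $w_{t,x}\in[0,1]$ is zero until $x$ has been played. Its role is explained in A.4.

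The learner keeps one coefficient $\gamma_m$ for each marker $m$, initially zero. Its seed consists of independent uniform signs $\omega_t$. Put
$$a(\gamma)=\tfrac12\Big(\frac{e_1}{1+\|\gamma\|^2}+e_2\Big).$$
The map $H_t$ is zero except in the following cases.

- In a probe round, the $i$-th marker of the current epoch has $H_t=\omega_te_{5+i}$. Every other marker $m$ has $H_t=\gamma_me_2/\sqrt R$. The actions on offer have $H_t(x_{t,\sigma})=\varepsilon\big(\sigma_0a(\gamma)+\sum_{i=1}^k\sigma_ie_{5+i}\big)$.
- In phase 4, marker $m$ has $H_t=\gamma_me_2/\sqrt R$, while $H_t(x_+)=a(\gamma)$ and $H_t(x_-)=e_3$.

**Coefficient updates.** For stage $j=0,\dots,J-1$, let $r_j=7\cdot2^{-j}$ and $\eta_j=r_j/(k\sqrt{7L})$. Write $\sigma_t$ for the sign vector played in round $t$. At the end of an epoch of stage $j$, its $i$-th marker receives the coefficient $-\eta_jn_i$, where
$$n_i=\sum_{t\text{ in the epoch}}\omega_t\,\sigma_{t,0}\,\sigma_{t,i}.$$
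At the end of a stage, $\gamma$ is replaced by the average of its $L$ values at the starts of that stage's epochs. Before phase 4, $\gamma$ is reset to zero if $\|\gamma\|^2>999$. At all times $|\gamma_m|\le\eta_0k\le1$.

**What a probe reveals.** Let $g_m$ be $R^{-1/2}$ times the sum of the $R$ perturbations of marker $m$. These vectors are independent and rotation invariant, with $\mathbb E\|g_m\|^2=1$. Their coordinates satisfy the moment conditions in (2), which are preserved under normalized sums of independent centered variables. Define
$$v(\gamma)=p_1+p_2+\sum_m\gamma_mg_m,\qquad q_i=p_{5+i}/\sqrt R.$$

Consider any round of phases 3 and 4 before $x_+$ has been played. Then $\Sigma_t$ is diagonal outside the block $\{4,5\}$, and $\mu_t$ is supported on $\{3,4,5\}$. By (1),
$$A_t^\top a(\gamma)=\frac{v(\gamma)}{2(1+\|\gamma\|^2)},\qquad\frac{\|A_t^\top a(\gamma)\|^2}{\|a(\gamma)\|_{\Sigma_t}^2}=\frac{\|v(\gamma)\|^2}{2+\|\gamma\|^2}.\tag{7}$$

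In a probe round, number the current markers $1,\dots,k$. Then $A_t^\top e_{5+i}$ is a positive multiple of $q_i+\omega_tg_i$. The actions on offer agree in coordinates 4 and 5. Hence, with $u_t=\zeta_t/\|\zeta_t\|$ and for any $\beta_t>0$,
$$\sigma_{t,0}=\operatorname{sgn}\langle v(\gamma),u_t\rangle,\qquad\omega_t\sigma_{t,i}=\operatorname{sgn}\langle g_i+\omega_tq_i,u_t\rangle.\tag{8}$$
Ties have probability zero. Indeed, $\gamma$ ranges over a finite set, and for fixed $\gamma$ each inner product contains an independent Gaussian term from the prior.

### A.2 One Epoch Gives a Descent Direction

An epoch of stage $j$ replaces $v=v(\gamma)$ by $v-\eta_j\hat g$, where $\hat g=\sum_{i\le k}n_ig_i$. Condition on $\mathbf P$ and on the markers, reference vectors and signs of all earlier epochs. This fixes $v$ and the $q_i$. The current $g_i$ keep their original law, because their features have been zero so far.

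**Lemma A.1.** Conditionally, $\mathbb E\sum_in_i^2\le5k^2$ and $\mathbb E\|\hat g\|^2\le7k^2$. If $\frac1k\sum_i\|q_i\|\le\alpha/4$, then also
$$\mathbb E\langle\hat g,v\rangle\ge\frac{\alpha k^2}{4M}\|v\|.$$

*Proof.* Let $s(u)=\operatorname{sgn}\langle v,u\rangle$. Isotropy and Cauchy–Schwarz give, for any bounded function $\phi$,
$$\|\mathbb E[\phi(u)u]\|\le\sup|\phi|/\sqrt M.\tag{9}$$

*Drift.* For fixed $u$ and either sign $\omega$, rotation invariance gives
$$\mathbb E_g\big[\operatorname{sgn}\langle g+\omega q_i,u\rangle\,g\big]=m_i(u)\,u,\qquad m_i(u)=\mathbb E\big[|V|\,\mathbf 1\{|V|>|\langle q_i,u\rangle|\}\big],$$
where $V$ is one coordinate of $g$. By (2),
$$(3M)^{-1/2}-|\langle q_i,u\rangle|\le m_i(u)\le M^{-1/2}.$$
Using (8), the definition of $\alpha$ and Cauchy–Schwarz,
$$\mathbb E\langle\hat g,v\rangle=k\sum_i\mathbb E\big[m_i(u)|\langle v,u\rangle|\big]\ge\frac{k\|v\|}M\sum_i\Big(\frac\alpha{\sqrt3}-\|q_i\|\Big)\ge\frac{\alpha k^2}{4M}\|v\|.$$

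*Size of the coefficients.* We claim that
$$\mathbb E\big[n_i^2\,\big|\,\|g_i\|\big]\le5k.\tag{10}$$
This is clear if $k=1$, so assume $M\ge k\ge2$. Condition on $\|g_i\|$, so that $g_i$ is uniform on a sphere. Averaging the second sign in (8) over $\omega_t$ gives
$$\chi_u(g_i)=\operatorname{sgn}\langle g_i,u\rangle\,\mathbf 1\{|\langle g_i,u\rangle|>|\langle q_i,u\rangle|\}.$$
Each off-diagonal term of $n_i^2$ therefore has mean $\mathbb E[s(u)s(u')\chi_u(g_i)\chi_{u'}(g_i)]$, with $u,u'$ independent.

The function $\chi_u$ is odd, bounded by one, and zonal with pole $u$. Expanding it in spherical harmonics and using the addition theorem (Atkinson and Han, 2012, Chapter 2),
$$\mathbb E_g[\chi_u\chi_{u'}]=\sum_{l\text{ odd}}a_l(u)a_l(u')P_l(\langle u,u'\rangle),\qquad\sum_la_l(u)^2\le1.$$
Here $P_l$ is the Gegenbauer polynomial normalized by $P_l(1)=1$. Laplace's formula states that
$$P_l(\rho)=\mathbb E\big(\rho+\mathrm i\sqrt{1-\rho^2}\,y_1\big)^l,\qquad y\text{ uniform on }\mathbb S^{M-2}.$$
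Thus $P_1(\rho)=\rho$, and $|P_l(\rho)|\le\rho^2+1/(M-1)$ for $l\ge3$. By (9), each off-diagonal term has mean at most
$$\|\mathbb E[s(u)a_1(u)u]\|^2+\mathbb E\langle u,u'\rangle^2+\frac1{M-1}\le\frac4M.$$
The left side of (10) is therefore at most $k+4k^2/M\le5k$.

*Size of the step.* Given all $(u_t,\omega_t)$ of the epoch, the vectors $n_ig_i$ are independent. Their sum has conditional mean $\sum_t\phi(u_t)u_t$, where $\phi=s\sum_im_i$ and $|\phi|\le k/\sqrt M$. By (9) and (10),
$$\mathbb E\|\hat g\|^2\le\sum_i\mathbb E\big[n_i^2\|g_i\|^2\big]+\frac{k^2}M\Big(k+\frac{k^2}M\Big)\le7k^2.\qquad\square$$

### A.3 Geometric Collapse

**Lemma A.2.** With probability at least $4/5$, no reset occurs and the final coefficients satisfy $\|v(\gamma)\|\le7\cdot2^{-J}$.

*Proof.* We use the restart argument for subgradient methods (see Yang and Lin, 2018). By Markov's inequality, each of the events
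$$\|p_1+p_2\|>7,\qquad \tfrac1k\sum_i\|q_i\|>\alpha/4$$
has probability at most $1/20$. Suppose neither occurs.

Condition on the past at the start of stage $j$, and suppose $\|v\|\le r_j$ at that time. Let $v_1,\dots,v_L$ be the values of $v$ at the starts of the stage's epochs, and let $v_{L+1}$ be its value before averaging. Lemma A.1 gives
$$\mathbb E\|v_{e+1}\|^2\le\mathbb E\|v_e\|^2-\frac{\eta_j\alpha k^2}{2M}\mathbb E\|v_e\|+\frac{r_j^2}L.$$
Since $v(\gamma)$ is affine in $\gamma$, the stage ends at $\bar v=\frac1L\sum_{e\le L}v_e$. Summing over $e$,
$$\mathbb E\|\bar v\|\le\frac{4Mr_j^2}{\eta_j\alpha k^2L}\le\frac{11Mr_j}{\alpha k\sqrt L}\le\frac{r_j}{40J}.$$
So $\|\bar v\|>r_j/2$ has probability at most $1/(20J)$. Over all stages, this contributes at most $1/20$.

Averaging does not increase any $|\gamma_m|$. Hence, just before the possible reset, Lemma A.1 gives
$$\mathbb E\|\gamma\|^2\le\sum_j5k^2L\eta_j^2=\tfrac57\sum_jr_j^2<47.$$
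A reset therefore has probability less than $1/20$. $\square$

### A.4 Gradient Training and Regularity

**The learner is gradient descent.** In the spirit of Abbe and Sandon (2020), we use trainable weights as memory. Given the seed, $H_t$ depends only on the set of recorded actions already played. Write it as a function $H(x,\cdot)$ of the indicator vector of that set. Set it to zero on unreachable sets, and extend it multilinearly.

Fix any learning rate $\eta\in(0,1/2]$ and put $\varepsilon'=\eta\varepsilon/(100T)$. Let $\operatorname{gate}:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $\varepsilon'/3$ and equal to $1$ above $2\varepsilon'/3$. The backbone has one weight for each recorded action, initialized at zero:
$$h(x;w)=H\big(x,(\operatorname{gate}(w_{x'}))_{x'}\big)+\mathbf 1\{x\text{ recorded}\}\cdot\tfrac12\big(e_4+(1+\varepsilon w_x)e_5\big).$$
After each round, we fit $\mu$ on the updated buffer and take one gradient step in $w$ on the base loss plus $\|w\|^2$.

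We show by induction that after each step, $w_x\in[\varepsilon',1]$ if $x$ has been played and $w_x=0$ otherwise. This yields (6). At such weights every gate is locally constant, so no gradient passes through $H$. The weights of unplayed actions stay at zero. For a recorded action $x$ in the buffer, the step is
$$w_x\leftarrow(1-2\eta)w_x+\eta\varepsilon\,\mu^{(5)}\big(\tfrac14-\langle h(x;w),\mu\rangle\big),$$
where $\mu^{(5)}$ is the fifth coordinate of $\mu$.

Hold the gate values fixed and set $\varepsilon=0$. The $m\ge1$ recorded actions in the buffer then share the feature $(e_4+e_5)/2$, which is orthogonal to all other features. Ridge regression gives $\mu^{(5)}=m/(8+4m)$ and residual $1/(4+2m)$. Their product lies in $[1/(72T),1/24]$.

There are finitely many histories and seeds, and $w$ ranges over a compact cube. By continuity, the product lies in $[1/(100T),1]$ for all sufficiently small $\varepsilon$. This completes the induction.

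**Regularity.** The following holds under any policy when $N=T$. For small $\varepsilon$ we have $\|h_t\|\le1$. On all actions offered so far, $f^*=\langle h_t,\theta_t\rangle$, where
$$\theta_t=\tfrac12e_4\quad(t\le T_0),\qquad\theta_t=\frac{1+\|\gamma\|^2}{2000}e_1+\Delta e_3+\tfrac12e_4\quad(t>T_0).$$
The reset ensures $\|\theta_t\|\le1$. Since rewards are noiseless, $\mu_t-\theta_t=-\Sigma_t\theta_t$. Cauchy–Schwarz and $\Sigma_t\preceq I$ then give the first regularity condition with $b=1$.

For the second condition, marker rounds have $\nu_t(X_t)=0$. The $(m+1)$-st recorded action has $\nu_t^2=1/(m+2)$ at $\varepsilon=0$, and so at most $2/(m+2)$ for small $\varepsilon$. The $(m+1)$-st play of either $x_+$ or $x_-$ has $\nu_t^2\le1/(m+1)$. The total is at most $4\log(eT)$.

### A.5 Putting Everything Together

**Proof of Theorem 4.2(a).** If $M<d$, then $A_tA_t^\top$ is singular. Otherwise $M\ge d\ge\kappa$, and for $c\le1/2$ the hypothesis gives $M\le2c\alpha^2\sqrt{\kappa N}$. Take $J=3$. By (5), $T_0<N$ when $c$ is small. On the event of Lemma A.2, the ratio in (7) in round $T_0+1$ is at most $(7/8)^2/2<1/2$. $\square$

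**Proof of Theorem 4.5(a).** Take $J=\lceil3\log_2T\rceil$. For small $c$, (4) and (5) imply that $T_0\le T/4$, that $M\le T$, and that $T$ exceeds any prescribed constant. On the event of Lemma A.2, $\|v(\gamma)\|\le7T^{-3}$.

For $t>T/2$, let $m_t=t-1-T_0\ge T/5$ and
$$y_t=\frac{p_3+\sum_{s=T_0+1}^{t-1}z_s}{1+m_t}.$$
Both perturbation distributions are sub-Gaussian with variance proxy $1/M$. Thus $y_t$ has variance proxy at most $5/(MT)$, and it is independent of $\zeta_t$. By Assumption 4.1 and a union bound, with probability at least $1-4/T\ge19/20$,
$$\|\zeta_t\|^2\le8M\log T\quad\text{and}\quad|\langle y_t,\zeta_t\rangle|\le\frac{13\log T}{\sqrt T}\qquad\text{for all }t>T/2.$$

Assume both events hold, and that $x_+$ has not been played before round $t>T/2$. Then $A_t^\top e_3=y_t$, so the score of $x_-$ is at least
$$\frac{\Delta m_t}{1+m_t}-13c\ge\frac\Delta4.$$
By (7), the score of $x_+$ is at most $\beta_t\|v(\gamma)\|\|\zeta_t\|\le\Delta/8$. By induction, $x_+$ is never played. The regret is then at least $\Delta T/2=T/16000$, with probability at least $3/4$.

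The remaining properties of the instance were shown in A.4. For last-layer TS, only rounds with two actions contribute regret. The per-round bound of Appendix C, with $K=2$, $b=1$ and $\Gamma=4\log(eT)$, gives $O(\sqrt T\log T)$. $\square$

## B Technical Details for Theorem 4.2(b)

### B.1 Probability Tools

For an $m\times M$ matrix $B$ with $m\le M$, let
$$\operatorname{dev}(B)=\sup_{\|x\|=1}\big|\|B^\top x\|-1\big|.$$
This function is 1-Lipschitz in operator norm. It does not increase when $B$ is multiplied on the left by a matrix with orthonormal rows. If $G$ is an $m\times M$ standard Gaussian matrix, then (Davidson and Szarek, 2001)
$$\mathbb P\big(\sqrt M\operatorname{dev}(G/\sqrt M)>\sqrt m+r\big)\le2e^{-r^2/2}\qquad(r\ge0).\tag{11}$$

The next lemma is a transport–information inequality in operator norm. See Otto and Villani (2000) for the Euclidean case, and Khudiakova et al. (2024) for the use of synchronous Langevin coupling.

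**Lemma B.1 (Decoupling).** Let $G$ be a standard Gaussian matrix. Suppose that its conditional density given a random element $\tau$ is proportional to $\exp(-\|g\|_F^2/2+\mathcal L_\tau(g))$, where each $\nabla\mathcal L_\tau$ is bounded and Lipschitz. Let $G'$ be a copy of $G$ independent of $(\tau,G)$. If each $F(\tau,\cdot)$ is 1-Lipschitz in operator norm, then for $q\ge1$,
$$\|F(\tau,G)\|_q\le\|F(\tau,G')\|_q+\big\|\,\|\nabla\mathcal L_\tau(G)\|\,\big\|_q.$$

*Proof.* Take an independent matrix Brownian motion $W$. Starting from $G_0=G$ and $G_0'=G'$, solve
$$dG_r=(-G_r+\nabla\mathcal L_\tau(G_r))\,dr+\sqrt2\,dW_r,\qquad dG'_r=-G'_r\,dr+\sqrt2\,dW_r.$$
Given $\tau$, each process is a Langevin diffusion with Lipschitz drift, started from its invariant law. So the laws of $(\tau,G_r)$ and of $(\tau,G_r')$ do not depend on $r$. Subtracting the two equations,
$$G_r-G'_r=e^{-r}(G-G')+\int_0^re^{s-r}\nabla\mathcal L_\tau(G_s)\,ds.$$
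Apply Minkowski's inequality and let $r\to\infty$. $\square$

Write $\mathcal D(B)=\begin{pmatrix}0&B\\B^*&0\end{pmatrix}$ for the Hermitian dilation of $B$.

**Lemma B.2 (Score martingale).** Let $\kappa\ge1$. For $s=1,\dots,n$, let $\xi_s\sim\mathcal N(0,I_d)$ be independent of $\mathcal F_{s-1}$. Let $o_s$ be determined by $\mathcal F_{s-1}$ and $\xi_s$, and set
$$\mathcal F_s=\sigma(\mathcal F_{s-1},o_s),\qquad Q_s=\mathbb E[\xi_s\xi_s^\top\mid\mathcal F_s].$$
Assume that $\kappa=d$, or that $o_s$ takes at most $2^\kappa$ values given $\mathcal F_{s-1}$. Let $L_s\in\mathbb C^{n\times d}$ and $R_s\in\mathbb C^{d\times M}$ be $\mathcal F_{s-1}$-measurable contractions. Then for $q\ge1$ and $q'=q+\log(n+M)$, the variable $S=\|\sum_sL_s(Q_s-I)R_s\|$ satisfies
$$\|S\|_q\le41\sqrt{\kappa nq'}+16\kappa q'.$$

*Proof.* Condition on $\mathcal F_{s-1}$ and drop the index $s$.

If $\kappa=d$, Jensen's inequality gives $\mathbb Ee^{\|Q\|/4}\le\mathbb Ee^{\|\xi\|^2/4}=2^{d/2}$. In the other case, consider an outcome of probability $\pi>0$. For any unit vector $x$,
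$$e^{x^\top Qx/4}\le\mathbb E[e^{\langle x,\xi\rangle^2/4}\mid o]\le\sqrt2/\pi.$$
Summing over outcomes gives $\mathbb Ee^{\|Q\|/4}\le\sqrt2\cdot2^\kappa$. In both cases, a second use of Jensen's inequality shows that $\Lambda=1+\|Q\|$ satisfies $\mathbb Ee^{\Lambda/(4\kappa)}\le4$.

Let $0<\theta\le1/(16\kappa)$. Then $\Lambda e^{\theta\Lambda}\le16\kappa e^{\Lambda/(8\kappa)}$, which has $L^2$ norm at most $32\kappa$. We also have $(Q-I)^2\preceq\Lambda(Q+I)$, and $\Lambda$ is determined by $o$. Hence for unit $x$,
$$x^\top\mathbb E[e^{\theta\Lambda}(Q-I)^2]x\le\mathbb E\big[\Lambda e^{\theta\Lambda}(\langle x,\xi\rangle^2+1)\big]\le32\sqrt6\,\kappa\le80\kappa.$$

The matrix $Z=\mathcal D(L(Q-I)R)$ has mean zero and norm at most $\Lambda$. Moreover,
$$Z^2\preceq\operatorname{diag}\big(L(Q-I)^2L^*,\ R^*(Q-I)^2R\big).$$
From $e^{\theta Z}\preceq I+\theta Z+\frac12\theta^2e^{\theta\Lambda}Z^2$ we obtain $\mathbb Ee^{\theta Z}\preceq e^{40\kappa\theta^2}I$.

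Now iterate the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$, as in Ahlswede and Winter (2002). This gives
$$\mathbb Ee^{\theta S}\le(n+M)e^{40\kappa n\theta^2}.$$
So $\theta S$ exceeds $\log(n+M)+40\kappa n\theta^2+r$ with probability at most $e^{-r}$. It follows that $\|S\|_q\le q'/\theta+40\kappa n\theta$. Choose $\theta=\min\{1/(16\kappa),\sqrt{q'/(\kappa n)}\}$. $\square$

### B.2 Reduction to a Smooth Process

Let $B_t=\Sigma_t^{-1/2}A_t$. Tracking holds whenever $\operatorname{dev}(B_t)\le1/5$.

**Very large ensembles.** By (1), $B_t$ is a matrix with orthonormal rows times the matrix that stacks $\mathbf P$ and the buffered perturbations. By (11) and a union bound, there is an absolute constant $C_0$ with the following property. If $M\ge C_0(d+N+\ell)$, then with probability at least $1-\delta$, tracking holds in all rounds for all feature maps at once.

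We may therefore assume $M<C_0(d+N+\ell)$. If the constant in (3) is at least $2C_0$, it follows that
$$M<2C_0N,\qquad\kappa\ell\le N.\tag{12}$$

**Smooth truncation.** The action in round $s$ depends on the ensemble only through $y_s=B_s\zeta_s$. Without changing the law of the interaction, write $y_s=(B_sB_s^\top)^{1/2}\xi_s$ with fresh $\xi_s\sim\mathcal N(0,I_d)$.

Fix a smooth function $\psi:\mathbb R\to[1/4,2]$ with $\psi(x)=x$ on $[1/2,3/2]$ and $\psi=1$ outside $[1/4,2]$. Put $\Psi(B)=\psi(BB^\top)$. The *truncated process* uses
$$y_s=\Psi(B_s)^{1/2}\xi_s.$$
The two processes have the same matrices $B_s$ up to and including the first round in which tracking fails. It thus suffices to show that, in the truncated process,
$$\mathbb P(\operatorname{dev}(B_t)>1/5)\le\delta/T\qquad\text{for each fixed }t.$$
For $t=1$ this follows from (11), so let $t\ge2$.

### B.3 Bounding the Score

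Let $n=|D_t|$, and let $G\in\mathbb R^{n\times M}$ have rows $\sqrt Mz_s^\top$ for $s\in D_t$. Let $\mathcal W$ consist of $\mathbf P$, the seeds of the learner and the environment, and all $(z_s,\xi_s)$ with $s<t-n$. Then $G$ is standard Gaussian and independent of $\mathcal W$.

For $s\in D_t$, define the outcome $o_s=y_s$ if $\kappa=d$, and $o_s=X_s$ otherwise. The transcript is $\tau=(\mathcal W,(o_s)_{s\in D_t})$. For $s\in D_t\cup\{t\}$, equation (1) gives
$$B_s=E_s+U_s^\top G/\sqrt M.\tag{13}$$
Row $j$ of $U_s\in\mathbb R^{n\times d}$ is $h_s(X_j)^\top\Sigma_s^{1/2}$ if $j\in D_s\cap D_t$, and zero otherwise. In particular, $\|U_s\|\le1$. The matrix $E_s$ collects the prior and the older perturbations.

By Definition 3.1, both $E_s$ and $U_s$ are determined by $\mathcal W$ and the outcomes before round $s$. So is the map from $y_s$ to $X_s$. This is where we use the stop-gradient.

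**The likelihood.** Given $\mathcal W$ and $G$, the log-likelihood of the outcomes is
$$\mathcal L_\tau(G)=\sum_{s\in D_t}\log\pi_s(\Psi(B_s)).$$
If $o_s=y_s$, then $\pi_s(\Psi)$ is the $\mathcal N(0,\Psi)$ density at $y_s$. Otherwise it is the $\mathcal N(0,\Psi)$ probability of the set of vectors that lead to $X_s$. This set almost surely has positive Lebesgue measure.

In both cases, $\log\pi_s$ is smooth on positive definite matrices. Its derivative at $\Psi_s=\Psi(B_s)$ in the direction $\dot\Psi$ is
$$\tfrac12\operatorname{tr}(V_s\dot\Psi),\qquad V_s=\Psi_s^{-1/2}(Q_s-I)\Psi_s^{-1/2}.\tag{14}$$
Here $Q_s$ is as in Lemma B.2, for the filtration generated by $\mathcal W$, $G$ and the successive outcomes.

**Differentiating the truncation.** The function $\varphi(x)=\psi(x^2)-1$ is smooth, even and compactly supported. Hence $\varphi(x)=\int e^{\mathrm i\lambda x}\hat\varphi(\lambda)\,d\lambda$, where $\hat\varphi$ is real, even and rapidly decreasing. Let $\Pi_1$ and $\Pi_2$ embed $\mathbb R^d$ and $\mathbb R^M$ as the two blocks of $\mathbb R^{d+M}$. Then
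$$\Psi(B)=I+\Pi_1^\top\varphi(\mathcal D(B))\Pi_1.$$
By Duhamel's formula, the derivative in the direction $\dot B$ is
$$\dot\Psi=\int\!\!\int_0^1\mathrm i\lambda\hat\varphi(\lambda)\,\Pi_1^\top e^{\mathrm i\lambda r\mathcal D(B)}\mathcal D(\dot B)e^{\mathrm i\lambda(1-r)\mathcal D(B)}\Pi_1\,dr\,d\lambda.$$
A second application shows that $\Psi$ has bounded first and second derivatives. Its values lie in a compact set of positive definite matrices. So $\nabla\mathcal L_\tau$ is bounded and Lipschitz for each $\tau$, as Lemma B.1 requires.

Substituting into (14) gives $\frac12\operatorname{tr}(\mathcal K_s\mathcal D(\dot B))$, where
$$\mathcal K_s=\int\!\!\int_0^1\mathrm i\lambda\hat\varphi(\lambda)\,e^{\mathrm i\lambda(1-r)\mathcal D(B_s)}\Pi_1V_s\Pi_1^\top e^{\mathrm i\lambda r\mathcal D(B_s)}\,dr\,d\lambda.$$
The substitutions $\lambda\mapsto-\lambda$ and $r\mapsto1-r$ show that $\mathcal K_s$ is real and symmetric. The gradient in $B_s$ is therefore $\Pi_1^\top\mathcal K_s\Pi_2$. By (13),
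$$\nabla\mathcal L_\tau(G)=\frac4{\sqrt M}\int\!\!\int_0^1\mathrm i\lambda\hat\varphi(\lambda)\sum_{s\in D_t}L_s(Q_s-I)R_s\,dr\,d\lambda,$$
with
$$L_s=\tfrac12U_s\Pi_1^\top e^{\mathrm i\lambda(1-r)\mathcal D(B_s)}\Pi_1\Psi_s^{-1/2},\qquad R_s=\tfrac12\Psi_s^{-1/2}\Pi_1^\top e^{\mathrm i\lambda r\mathcal D(B_s)}\Pi_2.$$
For each $(\lambda,r)$ these are predictable contractions, since $\|\Psi_s^{-1/2}\|\le2$.

Apply Minkowski's inequality and Lemma B.2 with $q=\ell$. By (12), $q'\le C\ell$ and $\kappa\ell\le\sqrt{\kappa N\ell}$. Therefore
$$\big\|\,\|\nabla\mathcal L_\tau(G)\|\,\big\|_\ell\le C\sqrt{\kappa N\ell/M}.\tag{15}$$

### B.4 Putting Everything Together

In round $t$ we have $E_t=\Sigma_t^{1/2}\mathbf P$ and $\Sigma_t+U_t^\top U_t=I$. Define the 1-Lipschitz function
$$F(\tau,g)=\sqrt M\operatorname{dev}\big(\Sigma_t^{1/2}\mathbf P+U_t^\top g/\sqrt M\big).$$

Choose, as a function of $\tau$, a matrix $O$ with $\min\{n,d\}$ orthonormal columns whose span contains the columns of $U_t$. For $G'$ independent of $\tau$,
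$$\Sigma_t^{1/2}\mathbf P+\frac{U_t^\top G'}{\sqrt M}=\begin{pmatrix}\Sigma_t^{1/2}&U_t^\top O\end{pmatrix}\cdot\frac1{\sqrt M}\begin{pmatrix}\sqrt M\,\mathbf P\\O^\top G'\end{pmatrix}.$$
The first factor has orthonormal rows. The stacked matrix has at most $2d$ rows. It is standard Gaussian, because $O^\top G'$ is standard Gaussian given $\tau$. By (11), $\|F(\tau,G')\|_\ell\le C\sqrt{d+\ell}$.

Lemma B.1 and (15) now give
$$\|\operatorname{dev}(B_t)\|_\ell\le C\sqrt{\frac{d+\ell}M}+C\frac{\sqrt{\kappa N\ell}}M\le\frac1{5e},$$
provided the constant in (3) is large enough. By Markov's inequality, $\mathbb P(\operatorname{dev}(B_t)>1/5)\le e^{-\ell}\le\delta/T$. $\square$

## C Technical Details for Theorem 4.5(b)

We use the standard optimism argument (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). Condition on everything before $\zeta_t$ is drawn. Except with probability $2/T$, both tracking and the confidence bound hold in round $t$. Assume that they do, and let $x^*$ be optimal in $\mathcal X_t$. For a draw $\zeta$, write $\tilde f(x)=\langle h_t(x),\mu_t+bA_t\zeta\rangle$.

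Call the draw *typical* if
$$|\langle h_t(x),A_t\zeta\rangle|\le\rho\,\nu_t(x)\quad\text{for all }x\in\mathcal X_t,\qquad\rho=C\sqrt{\kappa+\log T}.$$
This has probability at least $1-1/(100T)$. If $\kappa=d$, this follows from Gaussian concentration of $\|B_t\zeta\|$. Otherwise it follows from a union bound over the actions.

Call the draw *optimistic* if $\tilde f(x^*)\ge f^*(x^*)$. By tracking and the confidence bound, this has probability at least $\mathbb P(\mathcal N(0,1)\ge\sqrt2)>0.07$.

Take two independent draws with scores $\tilde f,\tilde f'$ and maximizers $X,X'$. If both are typical and the second is optimistic, then
$$f^*(x^*)\le\tilde f'(X')\le\tilde f(X')+2b\rho\,\nu_t(X')\le f^*(X)+b(\rho+1)\nu_t(X)+2b\rho\,\nu_t(X').$$
The last step uses $\tilde f(X')\le\tilde f(X)$.

The second draw is both typical and optimistic with probability at least $0.06$. Averaging over that event bounds the conditional expected regret of round $t$ by
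$$Cb\rho\,\mathbb E[\nu_t(X_t)]+\frac1{50T}.$$
The excluded event contributes at most $4/T$ per round. Summing over $t$ and applying Cauchy–Schwarz gives $\mathbb E\,\mathrm{Reg}(T)\le Cb\rho\sqrt{\Gamma T}+C$. The same argument applies to last-layer TS, whose sampling covariance is exactly $\Sigma_t$. $\square$
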